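# A Complexity Dichotomy for the Minimum Maximal Flow Problem on Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** A flow is maximal when no arc flow can be raised without lowering another. The minimum maximal flow problem asks for such a flow of least value. We determine the complexity of solving it exactly, with capacities written in binary, on every minor-closed class of underlying graphs. If the class omits some complete bipartite graph $K_{3,k}$ and some double fan, an optimal flow can be found in polynomial time, with an exponent depending on the class. On every other minor-closed class the problem is NP-hard, even for acyclic networks. The algorithm rests on a monotonicity property of blocking flows, which keeps the nonconvex boundary relation of a long chain of subnetworks polynomial in size.

**Keywords:** Network flow, minimum maximal flow, optimization over the efficient set, graph minor, complexity dichotomy.

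## 1. Introduction

Let $(V,s,t,E,c)$ be a directed network with source $s$, sink $t$ and $n$ arcs, whose capacities are positive integers written in binary. Directed cycles and parallel arcs are allowed. Let $A$ be the incidence matrix restricted to the nodes other than $s$ and $t$, and put

$$X=\{\,x\in\mathbb R^n\mid Ax=0,\ 0\le x\le c\,\}.$$

The *value* $dx$ of a flow $x\in X$ is its net outflow from $s$.

**Definition 1.1** *A flow $x\in X$ is maximal if $y\in X$ and $y\ge x$ imply $y=x$. With $X_M$ denoting the set of maximal flows, the minimum maximal flow problem is*

$$(mmF)\qquad \min\{\,dx\mid x\in X_M\,\}.$$

The optimal value is the throughput that is guaranteed when flow, once sent, cannot be withdrawn, as in Iri's theory of uncontrollable flows [9]. We ask which network structures allow this value to be computed efficiently.

The *underlying graph* of a network is obtained by ignoring directions and multiplicities. The *double fan* $D_k$ consists of a path on $k$ vertices and two further vertices, each adjacent to every vertex of the path.

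**Theorem 1.2** *Let $\mathcal G$ be a minor-closed class of graphs, and restrict $(mmF)$ to networks whose underlying graph is in $\mathcal G$.*

*(i) If $\mathcal G$ omits some $K_{3,k}$ and some $D_k$, then an optimal solution can be found in polynomial time.*

*(ii) Otherwise the problem is NP-hard, even for acyclic networks.*

Part (i) places no condition on arc directions or on the positions of $s$ and $t$. The degree of its polynomial depends on $\mathcal G$. Part (ii) is NP-hardness in the ordinary sense, and its proof uses large capacities.

**Corollary 1.3** *On $H$-minor-free graphs, $(mmF)$ is solvable in polynomial time if $H$ is a minor both of some $K_{3,k}$ and of some $D_k$. It is NP-hard otherwise.*

For example, the problem is polynomial when $K_4$, $K_5-e$ or any fixed $K_{2,k}$ is excluded. The dividing line is not given by treewidth. Both hard families have treewidth three, while classes covered by (i) can have any bounded treewidth.

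The problem is due to Shi-Yamamoto [13], and is NP-hard because it contains the bipartite minimum maximal matching problem. Global optimization methods were given by Gotoh-Thoai-Yamamoto [7] and Shigeno-Takahashi-Yamamoto [14]. Our starting point is the outer approximation method of Yamamoto-Zenke [16], which finds the optimal value in finitely many steps. Lu-Mizuno-Shi [10] later used mixed integer programming. None of these methods comes with a polynomial time bound. The closest structural result known to us is that of Cenciarelli-Gorla-Salvo [3]. They consider acyclic graphs with every node on an $s$-$t$ path, and show that all maximal flows are maximum, for all capacities, exactly when the graph is two-terminal series-parallel.

Section 2 restates $(mmF)$ in terms of boundary relations of subnetworks. These relations are nonconvex, and composing many of them can multiply the number of convex parts at every step. Section 3 shows that this does not happen along separators of two nodes. Section 4 shows that, without the two excluded minors, such compositions are all that is needed. Section 5 proves the hardness.

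We write $\beta(J)=\sum_{j\in J}\beta_j$ and set $\max\emptyset=-\infty$. For a given flow, an arc is *saturated* if it carries its capacity and *open* otherwise. A directed path or cycle is open if all its arcs are open. To *describe* a set is to list rational polyhedra whose union is that set. All described sets have bounded dimension, so a bounded number of intersections, sums and projections takes polynomial time.

## 2. Reformulation of $(mmF)$ by Boundary Relations

Call $x\in X$ *blocking* if it has no open $s$-$t$ path.

**Lemma 2.1** *The optimal value of $(mmF)$ is the least value of a blocking flow. If a blocking flow $x$ attains it, every maximal flow $y\ge x$ is optimal.*

**Proof:** A maximal flow is blocking. If $x$ is blocking and $y\in X$ satisfies $y\ge x$, then $y-x$ decomposes into cycles and $t$-$s$ paths. Hence $dy\le dx$. □

A *piece* is a digraph $H$ with integer bounds $l\le c$ on its arcs and a bounded set $Z$ of *terminals*. A *flow of $H$* is a vector $x$ with $l\le x\le c$ whose net inflow is zero outside $Z$. Its *boundary* is the vector of net inflows at the terminals. Let $K(H)$ be the set of all boundaries.

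By Hoffman's theorem (see [12]), $\beta\in K(H)$ if and only if $\beta(Z)=0$ and

$$\beta(W\cap Z)\ \ge\ l(\text{arcs entering }W)-c(\text{arcs leaving }W)\tag{2.1}$$

for all node sets $W$. If equality holds, every flow with boundary $\beta$ saturates all arcs leaving $W$. For each value of $W\cap Z$, a minimum cut computation finds the strongest inequality.

For a linear order $\prec$ on $Z$, the *boundary relation* $R(H,\prec)$ consists of the boundaries of flows with no open path from a terminal to a smaller terminal. To *solve* $H$ is to describe $R(H,\prec)$ for every order $\prec$. By Lemma 2.1, solving the whole network with $Z=\{s,t\}$ gives the optimal value of $(mmF)$.

Augmenting around open cycles preserves the boundary and opens no arc. We may therefore assume that a flow is *reduced*, that is, has no open cycle.

Suppose the terminals carry linearly ordered labels, possibly with ties, and that open paths to terminals of smaller label are forbidden. The resulting set of boundaries is the union of $R(H,\prec)$ over the orders refining the labels. Indeed, for a reduced flow we can break ties by a topological order of the open arcs.

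**Lemma 2.2** *Let $H_1,H_2$ be solved arc-disjoint pieces whose common nodes lie in $Z_1\cap Z_2$. Then $H_1\cup H_2$, with any terminal set $Z\subseteq Z_1\cup Z_2$, can be solved in polynomial time.*

**Proof:** Given $\prec$ on $Z$, consider every extension $\prec'$ to $Z_1\cup Z_2$. Collect the vectors of $R(H_1,\prec')+R(H_2,\prec')$ that vanish outside $Z$. They all belong to $R(H_1\cup H_2,\prec)$.

Conversely, take a reduced flow respecting $\prec$. Its open arcs, together with new arcs from smaller to larger members of $Z$, form an acyclic digraph. A topological order supplies a suitable $\prec'$. □

The next lemma says that drawing more flow from a single source never destroys the possibility of blocking that source.

**Lemma 2.3** *Let $a\in Z$ and $B\subseteq Z\setminus\{a\}$. Let $Q$ be the set of boundaries of flows with no open path from $a$ to $B$. If $\beta\in Q$, $\beta'\in K(H)$, and $\beta'_u\ge\beta_u$ for all $u\ne a$, then $\beta'\in Q$.*

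**Proof:** The set $Q$ is a finite union of polytopes. Among its points $\tilde\beta$ with $\beta_u\le\tilde\beta_u\le\beta'_u$ for all $u\neq a$, choose one minimizing $\tilde\beta_a$. Let $x$ be a flow showing that $\tilde\beta\in Q$, and let $S$ be the set reached from $a$ by open paths.

Suppose $\tilde\beta\ne\beta'$. Subtracting $x$ from a flow with boundary $\beta'$ yields an augmenting path, possibly with backward arcs, from $a$ to a terminal $u$ with $\tilde\beta_u<\beta'_u$. Replace its part up to its last node in $S$ by an open path within $S$.

Arcs leaving $S$ are saturated, so the new path uses none of them forward. It never enters $S$, so it uses none of them backward. A small augmentation therefore keeps these arcs saturated and decreases $\tilde\beta_a$, a contradiction. □

**Corollary 2.4** *If $|Z|=2$, then each $R(H,\prec)$ is empty or is a line segment with integer endpoints.*

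**Proof:** Lemma 2.3 gives convexity, and the set is a finite union of projections of integral flow polytopes. □

This corollary is a relative of the connectedness of $X_M$ used in [16]. It allows a solved two-terminal piece to be stored as at most four integers, whatever its size.

## 3. Boundary Relations of Chains

A *chain* is a union $H$ of arc-disjoint pieces $H_1,\dots,H_N$, called *links*, together with two-element node sets $Y_0,\dots,Y_N$. The terminals of $H_i$ are $Y_{i-1}\cup Y_i$. For $0<i<N$, the common nodes of $H_1\cup\dots\cup H_i$ and $H_{i+1}\cup\dots\cup H_N$ are exactly $Y_i$. The terminals of $H$ are $Y_0\cup Y_N$. Consecutive separators $Y_i$ may overlap.

**Theorem 3.1** *A chain whose links are solved can be solved in time polynomial in the size of the chain and of the given descriptions.*

### 3.1. A counting lemma

A *rule system* is an acyclic digraph with a start vertex $o$ and $M$ arcs, called *rules*. Each rule has

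- a *shift* $\delta\in\mathbb R$,
- a *threshold* $\theta\in\mathbb R\cup\{-\infty\}$,
- a *cap* $\lambda F+\kappa$, where $\lambda\in\{0,\frac12,1\}$ and $\kappa\in\mathbb R\cup\{+\infty\}$.

Given $(g,F)\in\mathbb R^2$, put $g_o=g$. For every other vertex $\sigma$, put

$$g_\sigma=\max\{\,\min(g_{\sigma'}+\delta,\ \lambda F+\kappa)\mid \text{a rule goes from }\sigma'\text{ to }\sigma,\ g_{\sigma'}\ge\theta\,\}.$$

A path from $o$ is *free at $(g,F)$* if each of its rules satisfies $g_{\sigma'}\ge\theta$ and $g_\sigma=g_{\sigma'}+\delta<\lambda F+\kappa$. Its *length* is the sum of its shifts.

**Lemma 3.2** *The paths that are free at some $(g,F)$ have at most $(M+1)^{O(1)}$ different lengths.*

The proof pulls thresholds back through monotone maps, an idea used for time-dependent shortest paths by Foschini-Hershberger-Suri [5].

**Proof:** Consider a test "$g_\rho\ge\theta_0$", where $\rho$ is a vertex and $\theta_0$ is real. Put $\tau_\rho=\theta_0$. For the other vertices define, backward,

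$$\tau_{\sigma'}=\min\{\,\max(\theta,\ \tau_\sigma-\delta)\mid \text{a rule goes from }\sigma'\text{ to }\sigma,\ \tau_\sigma\le\lambda F+\kappa\,\},$$

with $\min\emptyset=+\infty$. The test holds exactly when $g\ge\tau_o$.

Since all slopes $\lambda$ are nonnegative, induction shows that each $\tau_\sigma$ is nonincreasing in $F$. Each of the $M$ conditions $\tau_\sigma\le\lambda F+\kappa$ therefore changes at most once as $F$ grows, and their truth values determine $\tau_o$. Consequently $T$ tests have at most $(TM+1)(T+1)$ joint outcomes over all $(g,F)$.

Apply this to the tests $g_{\sigma'}\ge\theta$ for all finite thresholds, and $g_{\sigma'}\ge\kappa-\delta$ for all finite caps of slope zero. Fix an outcome. Delete every rule whose threshold is not met or whose cap of slope zero is reached. In the other rules, remove all thresholds and all caps of slope zero.

At a point with this outcome, no $g_\sigma$ increases, by induction. A free path keeps its rules and their values, so it stays free.

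Now substitute $g_\sigma=\tilde g_\sigma+F/2$. We obtain a rule system without thresholds whose finite caps have slopes $0$ and $\frac12$. Repeat the argument twice. After three rounds there are polynomially many systems, none with thresholds or caps. In each of them a free path is a longest path to its last vertex, so that vertex determines its length. □

### 3.2. Chains with one source

Consider a piece with left terminals $a,b$ and right terminals $a',b'$. We use four boundary coordinates $(\beta_a,\beta_b,\beta_{a'},\beta_{b'})$ even if a left and a right terminal coincide. The net inflow at a node is then the sum of its coordinates. Lemma 2.3 remains valid. So does (2.1), with left side $\beta(J)$, where $J$ is the set of coordinates whose nodes lie in $W$.

**Lemma 3.3** *Let $H$ be such a piece, solved, with $a\neq b'$. Let $Q$ be the set of boundaries of flows with no open path from $a$ to $\{b,b'\}$. In polynomial time we can write*

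$$Q=\bigcup_m\,(K(H)\cap U_m),$$

*where each $U_m$ is defined by inequalities $\beta(J)\ge\mathrm{const}$ with $a\notin J$.*

**Proof:** We work in the three-dimensional space of vectors with coordinate sum zero. Let $\Lambda$ be the cone $\beta_b,\beta_{a'},\beta_{b'}\ge0$, and put $Q^+=Q+\Lambda$. By Lemma 2.3, $Q=K(H)\cap Q^+$.

The set $Q^+$ is a finite union of full-dimensional polyhedra in two ways. First, add $\Lambda$ to each polyhedron in the known description of $Q$.

Second, for a node set $S$ containing $a$ and avoiding $b,b'$, let $P_S$ consist of the boundaries of flows saturating all arcs leaving $S$. Then $Q^+=\bigcup_S(P_S+\Lambda)$. Adding $\Lambda$ amounts to adding uncapacitated arcs from $a$ to the other terminals. By (2.1), each nonempty $P_S+\Lambda$ is defined by inequalities $\beta(J)\ge\mathrm{const}$ with $a\notin J$.

Apart from finitely many lines, the boundary of $Q^+$ lies in planes that are facet planes in both families. Let $\mathcal P$ consist of the facet planes of the first family having the form $\beta(J)=\mathrm{const}$ with $a\notin J$. It follows that $Q^+$ is the union of the closures of some open cells of the arrangement $\mathcal P$. For each such cell, let $U_m$ be defined by its lower bounds alone. These sets cover $Q^+$.

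To see that $U_m\subseteq Q^+$, join a generic point of the cell to a generic point of $U_m$. If this segment leaves $Q^+$, it leaves some $P_S+\Lambda$ through a plane of $\mathcal P$, with $\beta(J)$ decreasing. That plane gives a lower bound of the cell which the endpoint violates, a contradiction. As $Q^+$ is closed, it contains $U_m$. □

Now let a chain have $Y_0=\{a_0,b_0\}$ and $Y_N=\{a_N,b_N\}$. Call a flow *aligned* if the other separators can be named $Y_i=\{a_i,b_i\}$ so that no link $H_i$ has an open path from $a_{i-1}$ to $\{b_{i-1},b_i\}$.

**Lemma 3.4** *If the links are solved, we can describe in polynomial time a set that contains the boundaries of all aligned flows, and contains only boundaries of flows with no open path from $a_0$ to $\{b_0,b_N\}$.*

**Proof:** (parameters) Let $y,z$ be the coordinates at $a_N,b_N$, and put $F=y+z$. A *state* $\sigma=(i,a,b)$ is a naming $Y_i=\{a,b\}$. For $i=0$ and $i=N$ we allow only the given namings, denoted $\sigma_0$ and $\sigma_N$. Put

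$$I_\sigma=\{\,v\mid (v-F,\,-v,\,y,\,z)\in K(H_{i+1}\cup\dots\cup H_N)\,\}.$$

This is a compact interval, possibly empty, and $I_{\sigma_N}=\{z\}$. Call $v$ *safe for $\sigma$* if some flow with this boundary has no open path from $a$ to $\{b,b_N\}$. Lemma 2.3 gives the following.

(a) If $v$ is safe for $\sigma$, then so is every smaller member of $I_\sigma$.

Let $\sigma=(i-1,a,b)$ and $\sigma'=(i,a',b')$, with $a\ne b'$. A flow with parameter $v$ at $\sigma$ consists of a flow with some parameter $v'$ at $\sigma'$ and a flow of $H_i$ with boundary

$$\beta(v',v)=(v-F,\ -v,\ F-v',\ v').$$

Since $\{a',b'\}$ separates $H_i$ from the later links, we have two further facts.

(b) If the flow of $H_i$ has no open path from $a$ to $\{b,b'\}$, and $v'$ is safe for $\sigma'$, then $v$ is safe for $\sigma$.

(c) If it has no open path from $a$ to $\{b,a',b'\}$, and $v'\in I_{\sigma'}$, then $v$ is safe for $\sigma$.

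(rules) Apply Lemma 3.3 to $H_i$. For each resulting $U_m$ put

$$\Pi=\{\,(v',v)\mid\beta(v',v)\in K(H_i)\cap U_m\,\},$$

$$\psi(g)=\max\{\,v\mid (v',v)\in\Pi,\ v'\in I_{\sigma'},\ v'\le g\,\}.$$

Each $\Pi$ and $I_{\sigma'}$ is defined by boundedly many inequalities with fixed normals and right sides affine in $(y,z)$. Polynomially many lines therefore divide the $(y,z)$-plane into relatively open convex *regions* with the following property. On each region, all the sets $\Pi$, $I_{\sigma'}$ and $\Pi\cap\{v'\in I_{\sigma'}\}$ have fixed combinatorial type and vertices affine in $(y,z)$.

Fix a region. We set $g_{\sigma_N}=z$, and define each other $g_\sigma$ as the largest contribution of the rules below, taken over all $\sigma'$ and $m$.

If $\psi$ has no finite value, we ignore it. If it has exactly one finite value, we introduce a *constant rule*, which contributes $\psi(g_{\sigma'})$.

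Otherwise the upper boundary of $\Pi$, which is concave with slopes in $\{1,0,-1\}$, begins with an edge of slope one. This edge comes from $J=\{b,b'\}$. It therefore lies on a line $v=v'+\delta$ with $\delta$ independent of $(y,z)$. Let its lower end have $v'=\ell$ and its upper end have $v=h$; either may be infinite. For $g\in I_{\sigma'}$,

$$\psi(g)=\begin{cases}\min(g+\delta,\ h)&\text{if }g\ge\ell,\\ -\infty&\text{otherwise.}\end{cases}\tag{3.1}$$

Let $\chi$ be the indicator of a coordinate set $J$, and put $\eta=\chi_{a'}-\chi_a$ and $\varepsilon=\chi_{b'}-\chi_b$. On the line $v=v'+\delta$, the inequality for $J$ reads

$$(\varepsilon-\eta)\,v'+\eta F\ge\mathrm{const}.\tag{3.2}$$

A finite upper end is determined by an inequality with $\varepsilon<\eta$. Hence $h=\lambda F+\kappa$ with $\lambda=\eta/(\eta-\varepsilon)\in\{0,\frac12,1\}$.

We introduce a *sliding rule* from $\sigma'$ to $\sigma$, in the sense of Section 3.1, with shift $\delta$ and cap $h$. If $\ell\le\min I_{\sigma'}$, its threshold is $-\infty$. Otherwise $\ell\in I_{\sigma'}$, and $\ell$ is determined by an inequality with $\varepsilon>\eta$. There are two cases.

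- If $\eta=0$, then $\ell$ is constant by (3.2). We take it as the threshold.
- If $\eta=-1$, then $a\in J$ and $a'\notin J$. The inequality cannot belong to $U_m$, so it is an inequality (2.1) of $K(H_i)$. It is tight at $(\ell,\ell+\delta)$, so no flow with that boundary has an open path from $a$ to $a'$. As the point lies in $\Pi$, fact (c) shows that $\ell+\delta$ is safe for $\sigma$. We add a constant rule that always contributes $\ell+\delta$, and give the sliding rule threshold $-\infty$. When $g_{\sigma'}<\ell$, the sliding rule contributes less than this constant rule.

Thus all thresholds of sliding rules are independent of $(y,z)$ on the region.

(correctness) By backward induction, using (a), (b) and (3.1), every finite $g_\sigma$ is safe for $\sigma$.

Take an aligned flow with states $\sigma_i$ and parameters $v_i$. We have $v_N=g_{\sigma_N}$. If $v_i\le g_{\sigma_i}$, then for a suitable $m$ we have $v_{i-1}\le\psi(g_{\sigma_i})\le g_{\sigma_{i-1}}$. Together with (a), this shows that

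$$\{\,(v-F,-v,y,z)\mid v\in I_{\sigma_0},\ v\le g_{\sigma_0}(y,z)\,\}\tag{3.3}$$

has both required properties. So does its closure, because the boundaries of flows with no open path from $a_0$ to $\{b_0,b_N\}$ form a closed set.

(size) Call the function $z$, the finite values of the constant rules and the finite caps the *basic functions*. They form a family of polynomially many affine functions on the region.

At any point, trace a finite $g_\sigma$ back through maximizing rules, for as long as these are sliding rules below their caps. We arrive at a state $o$ whose value is given by a basic function. Consider the system of sliding rules alone, started at $o$ with that value. Its values are at most the true ones, with equality along the traced path. This path is therefore free.

Hence $g_\sigma$ equals a basic function plus the length of a free path. By Lemma 3.2, only polynomially many affine functions arise in this way.

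We compute the $g_\sigma$ backward. We maintain a subdivision of the region on whose parts each computed $g_\sigma$ is $-\infty$ or one of these functions. To process a state, we cut the parts along the lines where two compared quantities become equal. All such lines belong to one family of polynomial size, so the number of parts remains polynomial. The coefficients are sums of polynomially many rule data. We thus describe the closure of (3.3) in polynomial time. □

### 3.3. General chains

**Proof of Theorem 3.1:** Fix an order $\prec$ on $Z=Y_0\cup Y_N$, and a reduced flow respecting it. Label each node by the largest terminal that has an open path to it. If there is none, use a new least label $0$. Terminals label themselves, and labels never decrease along open arcs.

(blocks) A node with label $\zeta\neq0$ is reached from $\zeta$ by an open path whose nodes all have label $\zeta$. So the indices $i$ for which $\zeta$ occurs on $Y_i$ form an interval containing $0$ or $N$. The set of nonzero labels on $Y_i$ therefore changes at most four times.

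In a range where this set is $\{\zeta\}$, mark the first and last separators, if any, with both labels equal to $\zeta$. Cutting at the changes and next to the marks divides the chain into fewer than $30$ consecutive *blocks*. Each block is of one of three kinds:

- a single link;
- a *uniform* block, whose terminals all have the same label;
- a *mixed* block, whose separators all carry the same two different labels.

We enumerate the polynomially many choices of blocks, kinds and labels of block terminals, with the members of $Z$ labelling themselves. For each block we describe a set with two properties. It contains the boundaries of all flows that give rise to this choice. It contains only boundaries of flows with no open path from a block terminal to one of smaller label.

We compose these sets and take the union over all choices. The first property shows that the result contains $R(H,\prec)$, and the second shows the reverse inclusion. A single link is already solved, and for a uniform block the set $K$ will do.

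(mixed blocks) Let the block run from $Y_i$ to $Y_j$. Name each separator $Y_p=\{a_p,b_p\}$ so that $a_p$ has the larger label $\zeta$. By symmetry assume $\zeta\in Y_0$. The flow is then aligned on the block. The open path from $\zeta$ to $a_p$ shows that $H_p$ has an open path from $a_{p-1}$ to $a_p$.

If $a_i=a_j$, Lemma 3.4 gives the desired set. Otherwise let $p\le j$ be the last index with $a_{p-1}\ne a_p$. Since the flow is reduced, there is no open path from $a_p$ to $a_{p-1}$. We enumerate $p$ and the namings of $Y_{p-1}$ and $Y_p$, with $a_p=a_j$, and compose three sets:

1. the set of Lemma 3.4 for the links from $Y_i$ to $Y_{p-1}$;
2. the union of $R(H_p,\prec')$ over the orders with $b_{p-1},b_p\prec' a_{p-1}\prec' a_p$;
3. the set of Lemma 3.4 for the links from $Y_p$ to $Y_j$.

An empty range of links is omitted. The composition contains the boundary of our flow.

For the second property, take any flow obtained from this composition. An open path from $a_j=a_p$ reaches neither $Y_{p-1}$ nor $b_p,b_j$. An open path from $a_i$ can first leave the first part only at $a_{p-1}$. Afterwards it meets $Y_{p-1}\cup Y_p$ only in $a_{p-1}$ and $a_p$. Hence neither $a_i$ nor $a_j$ has an open path to $\{b_i,b_j\}$. □

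## 4. A Polynomial-Time Method for $(mmF)$

Call a graph *$k$-tame* if it has no $K_{3,k}$ minor and no $D_k$ minor. We fix $k\geq 3$.

### 4.1. Structure of tame graphs

Two vertex sets *touch* if they intersect or are joined by an edge.

**Lemma 4.1** *Let $P_1,P_2,P_3$ be disjoint connected vertex sets in a $k$-tame graph. Any family of disjoint connected sets, each touching all three, has fewer than $3k^k$ members.*

**Proof:** Shrink each member $T$ to a minimal connected set touching all three. We claim that $T$ intersects at most one $P_i$. This is clear if $|T|=1$.

Otherwise take two leaves of a spanning tree of $T$. By minimality, each leaf is the only vertex of $T$ touching some $P_i$, and the two indices differ. The set $T$ avoids both of these sets, since a vertex of $T\cap P_i$ and its neighbor in $T$ would both touch $P_i$.

If there are $3k^k$ members, we may assume that $k^k$ of them avoid $P_1\cup P_2$. Their union with $P_3$ is connected. Contract it to a connected graph with one vertex for each of these members, and contract $P_1$ and $P_2$. The connected graph has a vertex of degree at least $k$ or a path on $k$ vertices. All its vertices are adjacent to both $P_1$ and $P_2$, so we obtain $K_{3,k}$ or $D_k$. □

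**Theorem 4.2** *The 3-connected $k$-tame graphs have pathwidth bounded in terms of $k$.*

**Proof:** A direct proof is in the Appendix. Dang [4] studies the unavoidable minors of 3-connected graphs of large pathwidth more generally. □

### 4.2. Strips

A *strip* is a graph with edge set $\mathcal E$ and two vertex sets $Z^-,Z^+$, its *ends*. For $B\subseteq\mathcal E$, let $V(B)$ be the set of endvertices of $B$, and put

$$\operatorname{bd}B=(Z^-\cup V(B))\cap(Z^+\cup V(\mathcal E\setminus B)).$$

The function $|\operatorname{bd}B|$ is submodular. By Menger's theorem, its minimum is the largest number of disjoint $Z^-$-$Z^+$ paths. For $B\subseteq B'$, the edges of $B'\setminus B$ form a strip with ends $\operatorname{bd}B$ and $\operatorname{bd}B'$. In that strip, a set $B''$ has boundary $\operatorname{bd}(B\cup B'')$.

An edge order has *width at most $w$* if both ends, and the boundaries of all prefixes, have at most $w$ vertices.

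**Theorem 4.3** *Fix $k$ and $w$. Let a $k$-tame strip be given with an edge order of width at most $w$. Suppose each edge stands for a solved two-terminal piece attached at its endvertices. Then the union of these pieces, with terminals $Z^-\cup Z^+$, can be solved in polynomial time.*

**Proof:** We use downward induction on $r=\min_B|\operatorname{bd}B|$. There are no instances with $r>w$.

(segments) We first uncross the order, as is usual for linked decompositions [15]. By submodular minimization, find a maximal nested family $B_0\subset\dots\subset B_N$ of minimizers. Put $B_{-1}=\emptyset$ and $B_{N+1}=\mathcal E$, and call the sets $B_i\setminus B_{i-1}$ *segments*. List the segments successively, keeping the old order within each.

A new prefix has the form $B_{i-1}\cup(P\cap B_i)$ for an old prefix $P$. Intersection or union with a minimizer does not increase a submodular function. The width is therefore still at most $w$.

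Remove the first and last edge from a segment with at least three edges. By maximality of the family, the remaining strip has minimum greater than $r$. Induction and Lemma 2.2 thus solve every segment. They also solve any subgraph of a segment, since an unwanted edge may stand for a piece without arcs.

(rails) Put $Y_i=\operatorname{bd}B_i$. For $1\le i\le N$, segment $i$ contains $r$ disjoint paths from $Y_{i-1}$ to $Y_i$. Concatenating them gives $r$ disjoint paths, the *rails*, which cover every $Y_i$.

A *bridge* of such a segment is one of two things. It is either a non-rail edge with both ends on rails, or a component of the segment minus the rails together with its edges of attachment. Call an interval of these segments *calm* if both of the following hold.

- No bridge in it meets three rails.
- Each rail having an edge in it is joined by its bridges to at most one other rail.

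An interval that is not calm contains a connected set touching three rails. If the first condition fails, take the interior of the offending bridge. If the second fails, take the part of the rail in the interval, together with the interiors of the bridges leading to two other rails.

Consider disjoint intervals that fail in the same way for the same ordered triple of rails. The sets obtained from every second interval are disjoint. For the second kind of failure, this holds because the skipped intervals contain edges of the rail. By Lemma 4.1, there are at most $12k^kr^3$ disjoint intervals that are not calm.

We repeatedly cut off a shortest initial interval that is not calm, and separate its last segment. This divides segments $1,\dots,N$ into boundedly many calm intervals and single segments. By Lemma 2.2 it remains to solve a calm interval.

(calm intervals) Call a rail *moving* if it has an edge in the interval. Any other rail is a single vertex there, and lies in all separators of the interval.

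Form a group for each set of at most two rails. Put every bridge meeting two rails into the group of that pair. If a moving rail is joined to another rail, put its edges and the bridges meeting only it into the group of that pair, which is unique by calmness. Put each remaining rail and bridge into the group of the rails it meets, and discard empty groups.

Different groups share only vertices of nonmoving rails. Each group is a chain whose links are subgraphs of segments, and whose separators consist of the vertices of its rails in the sets $Y_i$. If it has fewer than two rails, we add isolated dummy nodes to all its separators. Theorem 3.1 solves each group, and Lemma 2.2 combines the boundedly many groups.

Each level of the induction makes boundedly many recursive calls per segment and does polynomial work on their results. There are at most $w+1$ levels, so the total time is polynomial. □

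### 4.3. The algorithm

The following method computes the least value of a blocking flow. It maintains an undirected multigraph $\Gamma$ whose edges, apart from one root edge, stand for solved two-terminal pieces.

/\*\* Reduction method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Forget the arc directions and add a root edge $e_0=st$. Let $\Gamma$ be the block containing $e_0$. If $e_0$ is its only edge, return $0$. Otherwise let every other edge stand for its own arc.

⟨j⟩ (iteration $j$)

- ⟨j1⟩ (termination) If only one edge besides $e_0$ remains, return the least $\beta_t$ in its relation for the order $t\prec s$.
- ⟨j2⟩ (selection) Find an inclusionwise minimal set $B$ of at least two edges, not containing $e_0$, that shares only two vertices $a,b$ with the other edges.
- ⟨j3⟩ (solution) Solve the union of the pieces in $B$, with terminals $a,b$. Use Lemma 2.2 if $|B|=2$, and Theorem 4.3 otherwise.
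- ⟨j4⟩ (update) Replace $B$ by one edge $ab$ standing for that union. Store its two relations as in Corollary 2.4, and go to the next iteration.

**Proof of Theorem 1.2 (i):** Choose $k$ so that all graphs in $\mathcal G$ are $k$-tame.

(correctness) All $s$-$t$ paths lie in the block of $e_0$. Every flow restricts to a flow of the same value on that block. So step ⟨0⟩ does not change the least value of a blocking flow, and Lemma 2.1 shows that the optimal value is returned.

(running time) Adding one edge to a $k$-tame graph gives a $2k$-tame graph. Indeed, removing an edge from a model of $K_{3,2k}$ or $D_{2k}$ destroys at most one model edge or splits one branch set. If a branch set of a vertex of degree $2k$ is split, one part keeps at least $k$ of its neighbors. In every other case it suffices to discard one of the $2k$ vertices of small degree. A $K_{3,k}$ or $D_k$ minor remains in all cases.

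By the standard decomposition along 2-separations [8], the set $B$ can be found in polynomial time. Both the updated graph and $B+ab$ are minors of $\Gamma$, so they are $2k$-tame. If $|B|>2$, minimality makes $B+ab$ simple and 3-connected.

By Theorem 4.2 its pathwidth is bounded, and a path decomposition of bounded width can be found in polynomial time [1]. List the edges of $B$ by the first bag containing both endvertices. This gives an order of bounded width for $Z^-=Z^+=\{a,b\}$, so Theorem 4.3 applies.

Step ⟨j4⟩ stores at most four integers, each bounded in absolute value by the total capacity. Descriptions therefore do not grow from one iteration to the next. There are at most $n$ iterations.

(optimal solution) Everything above allows lower bounds on the arcs of the block. Consider these arcs in turn. Raise the lower bound of an arc to its capacity whenever a blocking flow of optimal value still exists afterwards.

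At the end, an optimal blocking flow obeying the new bounds saturates only the fixed arcs, for otherwise another arc would have been fixed. The fixed arcs thus meet every $s$-$t$ path. A flow $x$ of least value under the new bounds is therefore an optimal blocking flow. Finally, maximize the sum of the arc flows over $\{y\in X\mid y\ge x\}$. This gives a maximal flow, which is optimal by Lemma 2.1. □

## 5. NP-Hardness on the Two Excluded Families

**Proof of Theorem 1.2 (ii):** The class $\mathcal G$ contains all $K_{3,k}$ or all $D_k$. We reduce from the NP-complete problem PARTITION [6]: given positive integers $\alpha_1,\dots,\alpha_q$ with sum $2B$, decide whether some subset has sum $B$. An arc of *large* capacity has a capacity exceeding the sum of all capacities that are not large. In the acyclic networks below, such an arc is never saturated. By Lemma 2.1 we may work with blocking flows.

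(the family $K_{3,k}$) Take an arc $(s,r)$ of capacity $2B$. For each $i$, take arcs $(s,v_i)$ of capacity $\alpha_i$, $(v_i,t)$ of capacity $2\alpha_i$, and $(r,v_i)$ of large capacity. The underlying graph is a minor of $K_{3,q+1}$.

If $(s,r)$ is open in a blocking flow, then every $(v_i,t)$ is saturated and the value is $4B$. Otherwise the flows $f_i$ on $(r,v_i)$ have sum $2B$. Blocking the path $s,v_i,t$ forces the flow on $(s,v_i)$ to be

$$\min(\alpha_i,\ 2\alpha_i-f_i)\ \ge\ \alpha_i-f_i/2,$$

with equality exactly when $f_i\in\{0,2\alpha_i\}$. Every choice of $f_i\in[0,2\alpha_i]$ with sum $2B$ gives a blocking flow in this way. So the optimal value is at least $3B$, with equality exactly when the PARTITION instance has a solution.

(the family $D_k$) Take the path $p_1,v_1,r_1,\dots,p_q,v_q,r_q$, directed as arcs $(p_i,v_i)$, $(v_i,r_i)$ and $(p_{i+1},r_i)$ of large capacity. Add the following arcs:

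- $(p_i,t)$ and $(s,r_i)$, of large capacity;
- $(s,v_i)$ and $(v_i,t)$, of capacity $\alpha_i$;
- $(s,p_i)$ and $(r_i,t)$, of capacity $2B$, except that $(s,p_1)$ and $(r_q,t)$ have capacity $B$.

The underlying graph is $D_{3q}$. A blocking flow saturates every $(s,p_i)$ and every $(r_i,t)$. Each of these two families has total capacity $T=(2q-1)B$.

Let $x_i$ and $y_i$ be the flows on $(s,v_i)$ and $(v_i,t)$. One of them equals $\alpha_i$. Adding the outflow of $s$ to the inflow of $t$ shows that twice the value is at least

$$2T+\sum_i(x_i+y_i)\ \ge\ 2T+2B.$$

If the value is $T+B$, then no arc $(p_i,t)$ or $(s,r_i)$ carries flow, $\{x_i,y_i\}=\{0,\alpha_i\}$, and $\sum x_i=\sum y_i$. This gives a solution of PARTITION.

Conversely, take such $x_i,y_i$ from a solution. Put $\rho_1=B$ and $\rho_{i+1}=\rho_i+x_i-y_i$. Then $0\le\rho_i\le2B$ and $\rho_{q+1}=B$. Send $\rho_i$ on $(p_i,v_i)$, $\rho_{i+1}$ on $(v_i,r_i)$, and $2B-\rho_{i+1}$ on $(p_{i+1},r_i)$. Together with the saturated arcs $(s,p_i)$ and $(r_i,t)$, this is a blocking flow of value $T+B$. □

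Corollary 1.3 follows by taking $\mathcal G$ to be the class of $H$-minor-free graphs.

## 6. Further Works

The exponent in Theorem 1.2 (i) grows quickly with $k$, and we make no claim of practical efficiency. We do not know whether the exponent can be made independent of $k$.

Corollary 2.4 holds for arbitrary networks. It could serve as preprocessing for the methods of [10, 16], since each solved two-terminal subnetwork acts on the rest only through two intervals.

## Appendix

**Proof of Theorem 4.2**

**Proof:** Let $G$ be 3-connected and $k$-tame. Graphs excluding a fixed planar minor have bounded treewidth [11], and $D_k$ is planar. So $G$ has a rooted tree decomposition of width at most some $w=w(k)\geq 1$. Write $\operatorname{pw}(C)$ for the pathwidth of $G[C]$, and $N(C)$ for the set of neighbors of $C$ outside $C$.

Define a tree of connected vertex sets, called *patches*, with root $V(G)$. For a patch $C$, take the highest bag meeting $C$ and choose a vertex $v_C\in C$ in it. The children of $C$ are the components of $G[C]-v_C$.

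Every vertex of $N(C)$ was chosen for an ancestor of $C$, and also shares a bag with a vertex of $C$. It therefore lies in the highest bag meeting $C$, so $|N(C)|\le w$. Any two patches are either nested, or disjoint and nonadjacent.

We use the following observation. Let $C_1\supset\dots\supset C_h$ be patches, each a child of its predecessor, and let $R$ be a vertex set. If $\operatorname{pw}(R\cap C')\le p$ for every other child $C'$ of these patches, then

$$\operatorname{pw}(R\cap C_1)\le p+w+1.\tag{A.1}$$

For each $i$ in turn, list an empty bag and the path decompositions of the sets $R\cap C'$ for the other children $C'$ of $C_i$. Add $N(C_i)\cup\{v_{C_i}\}$ to all these bags. Since $N(C_{i+1})\subseteq N(C_i)\cup\{v_{C_i}\}$, the restriction to $R\cap C_1$ is a path decomposition, proving (A.1).

(avoiding a patch) This step is in the spirit of the rerouting of Bojańczyk-Pilipczuk [2]. *Let $p\ge1$, let $C$ be a patch with $\operatorname{pw}(C)\ge p+4w+2$, and let $u,v\in C$. Then some $u$-$v$ path in $C$ avoids a patch $C'\subset C$ with $\operatorname{pw}(C')\ge p$.*

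Call a patch within $C$ *deep* if its pathwidth is at least $p$. The minimal deep patches $M_1,\dots,M_q$ are disjoint and have pathwidth $p$. Suppose each meets every $u$-$v$ path in $C$.

Contract them, and number them along a $u$-$v$ path of the contracted graph. Each $M_i$ separates the earlier ones from the later ones in $G[C]$. So a component $R$ of $G[C]-\bigcup M_i$ is adjacent to at most two of them, and these are consecutive.

A deep patch meeting $R$ is connected and contains some $M_i$. It therefore meets, and hence contains, one of those adjacent to $R$. The deep patches meeting $R$ thus lie on two descending paths of the patch tree. Applying (A.1) twice gives $\operatorname{pw}(R)\le p+2w+1$.

Now list path decompositions of $M_1,\dots,M_q$ in order. Insert that of each $R$ in a gap next to all the $M_i$ adjacent to it. Add $N(M_i)\cap C$ to the bags of $M_i$ and of its two neighboring gaps. We obtain $\operatorname{pw}(C)\le p+4w+1$, a contradiction.

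(connecting the neighbors) *If a patch $C$ has $\operatorname{pw}(C)\ge p+w(4w+2)$, then there are a patch $C'\subset C$ with $\operatorname{pw}(C')\ge p$ and a nonempty connected set $T\subseteq C\setminus C'$ adjacent to every vertex of $N(C)$.*

Choose $u_0,\dots,u_w\in C$, not necessarily distinct, including a neighbor of every vertex of $N(C)$. Join $u_1$ to $u_0$ by the previous step, and remember the avoided patch. For each later $u_i$, take a path to $u_0$ in $C$. If it meets the remembered patch, apply the previous step inside that patch to its first and last vertices there, and remember the smaller patch instead. Let $T$ be the union of the resulting paths.

(conclusion) Put $h=3k^k+3$. If $\operatorname{pw}(G)\ge 2+hw(4w+2)$, repeating the last step gives patches $V(G)=C_0\supset C_1\supset\dots\supset C_h$ with $\operatorname{pw}(C_h)\ge2$. It also gives disjoint connected sets $T_i\subseteq C_i\setminus C_{i+1}$, each adjacent to every vertex of $N(C_i)$.

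Both $C_h$ and $V(G)\setminus C_3$ have at least three vertices. By 3-connectivity, three disjoint paths join them. Each path meets $N(C_i)$, and hence touches $T_i$, for $3\le i<h$. These $3k^k$ sets contradict Lemma 4.1. □

## References

[1] Bodlaender, H. L. and Kloks, T.: Efficient and Constructive Algorithms for the Pathwidth and Treewidth of Graphs, *J. Algorithms*, Vol. 21 (1996), 358–402.

[2] Bojańczyk, M. and Pilipczuk, M.: Definability Equals Recognizability for Graphs of Bounded Treewidth, in *Proc. LICS*, 2016.

[3] Cenciarelli, P., Gorla, D. and Salvo, I.: Graph Theoretic Investigations on Inefficiencies in Network Models, arXiv:1603.01983, 2016.

[4] Dang, T. N.: *Minors of Graphs of Large Path-Width*, Ph.D. thesis, Georgia Institute of Technology, 2018.

[5] Foschini, L., Hershberger, J. and Suri, S.: On the Complexity of Time-Dependent Shortest Paths, *Algorithmica*, Vol. 68 (2014), 1075–1097.

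[6] Garey, M. R. and Johnson, D. S.: *Computers and Intractability*, Freeman, San Francisco, 1979.

[7] Gotoh, J., Thoai, N. V. and Yamamoto, Y.: Global Optimization Method for Solving the Minimum Maximal Flow Problem, *Optim. Methods Softw.*, Vol. 18 (2003), 395–415.

[8] Hopcroft, J. E. and Tarjan, R. E.: Dividing a Graph into Triconnected Components, *SIAM J. Comput.*, Vol. 2 (1973), 135–158.

[9] Iri, M.: Theory of Uncontrollable Flows – A New Type of Network-Flow Theory as a Model for the 21st Century of Multiple Values, *Comput. Math. Appl.*, Vol. 35 (1998), 107–123.

[10] Lu, K., Mizuno, S. and Shi, J.: A Mixed Integer Programming Approach for the Minimum Maximal Flow, *J. Oper. Res. Soc. Japan*, Vol. 61 (2018), 261–271.

[11] Robertson, N. and Seymour, P. D.: Graph Minors. V. Excluding a Planar Graph, *J. Combin. Theory Ser. B*, Vol. 41 (1986), 92–114.

[12] Schrijver, A.: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

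[13] Shi, J. and Yamamoto, Y.: A Global Optimization Method for Minimum Maximal Flow Problem, *Acta Math. Vietnam.*, Vol. 22 (1997), 271–287.

[14] Shigeno, M., Takahashi, I. and Yamamoto, Y.: Minimum Maximal Flow Problem: An Optimization over the Efficient Set, *J. Global Optim.*, Vol. 25 (2003), 425–443.

[15] Thomas, R.: A Menger-like Property of Tree-Width: The Finite Case, *J. Combin. Theory Ser. B*, Vol. 48 (1990), 67–76.

[16] Yamamoto, Y. and Zenke, D.: Outer Approximation Method for the Minimum Maximal Flow Problem, Discussion Paper No. 1115, Department of Social Systems and Management, University of Tsukuba, 2005.
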